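\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\title{Exact Importance Samplers:\\ Existence and Optimal Cost without an Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when importance weights that are known only up to a constant can be turned into an exact draw from the target, and how many weight evaluations this takes. For every class of targets specified by limits on the dispersion of the weights, an exact sampler exists if and only if the normalized weights are uniformly integrable and have a bounded negative moment of some order. Up to a universal factor, the smallest expected cost is the supremum of $\log\pi(B)/\log q(B)$ over the targets $\pi$ in the class and the sets $B$, where $q$ is the proposal. We also give a formula for the optimal truncated means of the cost, which one algorithm attains at all truncation levels, again up to a universal factor. The algorithm uses independent proposals and needs no envelope and no bound on the normalizing constant. The lower bounds hold for arbitrarily interacting and adaptively placed particles. In particular, a known bound on the normalized weights makes Markov interacting importance samplers uniformly ergodic but does not permit exact sampling. If any envelope is available as well, the optimal cost is logarithmic in its slack, whereas the cost of rejection sampling is linear. When exact sampling is impossible, our construction attains the optimal bias up to constants in bias and cost.
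\end{abstract}

\section{Introduction}

This article characterizes the importance sampling problems that can be solved without bias. We can draw from a proposal $q$ and evaluate a weight function $w$, and the target is $\pi(\dd x)=w(x)q(\dd x)/Z$ with $Z$ unknown. Resampling from $N$ weighted particles gives a draw whose law is only close to $\pi$. Rejection sampling gives an exact draw, but it needs an \emph{envelope}, that is, a known upper bound on the unnormalized weights, and its cost is proportional to that bound. Most of the theory of importance sampling works with a different kind of information, namely bounds on the supremum or the moments of $w/Z$. Such bounds do not provide an envelope.

\citet{msk2015} motivate their Markov interacting importance sampler (MIIS) by asking how an importance sampling approximation can be made to deliver unbiased draws. Their conditional importance sampler does so if one of its particles already has law $\pi$. Their estimators are therefore unbiased once the chain is stationary, and they prove uniform ergodicity when $w/Z$ is bounded. This leaves the first exact draw unaccounted for. We ask whether it can be obtained from the weights, and whether interaction between the particles helps.

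Both questions are settled by the inequality
\begin{equation}\label{eq:intro}
\pi(B)\ \ge\ \E\big[q(B)^L\big]\qquad\text{for all measurable }B,
\end{equation}
where $L$ is a positive random integer. For continuously distributed weights, \eqref{eq:intro} says that the weight of a draw from $\pi$ is stochastically smaller than the largest of $L$ proposal weights. Consider a class of targets defined by limits on the dispersion of the weights. If some algorithm is exact on the class, then every member satisfies \eqref{eq:intro}, with $L$ the cost of that algorithm when $w$ is constant. This holds however the particles are placed. Conversely, for every $L$ we construct one algorithm that is exact for all targets satisfying \eqref{eq:intro}. Its cost $T$ obeys $\E\min(T,n)\le K\,\E\min(L,n)$ for all $n$, with $K$ universal. Together these facts give a criterion for exact sampling and a formula for its cost (Theorem~\ref{thm:main}). They also show that interaction can save at most a constant factor on such classes.

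Three consequences illustrate the result. First, exact sampling is impossible if all we know is $\pi\le Cq$ for some $C>1$, or a positive bound on the variance of $w/Z$. Second, if $\pi\le Cq$ and we have an envelope $w\le1$, the cost $1/Z$ of rejection sampling can be reduced to order $C\log(2+1/(CZ))$, and this is optimal for $1/Z\ge C\ge2$. Third, a variance bound together with a bound on a negative moment does permit exact sampling, and the best tail exponent of the running time is then $1/2$.

The construction has two ingredients. A pilot estimate of $Z$ can always be much too small, so it cannot serve as an envelope. However, \eqref{eq:intro} bounds the \emph{expectation} of its reciprocal, and a Bernoulli factory can use an expectation that is never computed. This supplies a valid scale. To handle unbounded weights we then group the particles by how long it takes a fresh proposal to come close to their weight. This grouping involves no scale at all.

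The closest earlier work is on regenerative simulation. \citet{agt1992}, \citet{bm2007} and \citet{fh2012} obtain stationary draws from a known bound on the tail of a regeneration time. We borrow from them the device of choosing a level at random and correcting the choice with a Bernoulli factory. Their bounds are on an absolute scale, which is the information we lack. \citet{ldl2014} obtain finite expected cost for uniformly ergodic chains, including particle Gibbs, by adding an artificial atom. They need a known lower bound on the probability of reaching the atom, whose mass they tune with an estimate of $Z$. \citet{glmp2024} make rapidly mixing chains on finite spaces exact, given a slow procedure that computes the target probabilities. The perfect independence sampler of \citet{ct2002} needs an envelope, while \citet{cbd2002} estimate one and obtain asymptotic validity. No envelope is needed if $Z$ is known \citep{hjmr2010}.

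For approximate estimation and sampling from importance weights, see \citet{apss2017}, \citet{cd2018}, \citet{bp2023}, \citet{bs2026} and \citet{spj2026}. \citet{djkw2024} remove the bias of self-normalized estimates by a signed correction, which does not yield a draw from $\pi$. Our lower bound adapts the argument, used by \citet{ko1994} and \citet{jt2015}, that an algorithm which stops has a positive chance of overlooking a change in its input. Our two conditions for existence are the counterparts of continuity and polynomial boundedness in the theorem of \citet{ko1994}. To our knowledge, neither the criterion nor the optimal cost was known.

Section~\ref{s:samplers} describes the samplers and Section~\ref{s:examples} gives examples. Section~\ref{s:theory} contains the lower bounds and the characterization, and the appendix contains all proofs. The results are theoretical. We have not optimized the constants, and those of the general algorithm are too large for practical use.

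\section{Exact Importance Samplers}\label{s:samplers}

\subsection{Notation and basic definitions}

Let $q$ be a probability measure on a measurable space $A$, and write $q(f)=\int f\,\dd q$. A \emph{weight function} is a measurable $w:A\to[0,\infty)$ with $0<Z:=q(w)<\infty$. Its target is $\pi(\dd x)=w(x)q(\dd x)/Z$. A \emph{fresh proposal} is a draw from $q$ that is independent of everything generated before. We write $a\wedge b=\min(a,b)$.

\begin{definition}[Sampler]
A \emph{sampler} is a randomized algorithm that evaluates $w$ at a sequence of points, stops almost surely after $T$ evaluations, and returns one of the evaluated points. Each point may depend on the earlier points and weights. We call $T$ the \emph{cost}. The \emph{bias} is $\sup_B|\Pr(Y\in B)-\pi(B)|$, where $Y$ is the output. The sampler is \emph{exact} if the bias is zero.
\end{definition}

The definition allows antithetic, stratified, random walk and adaptive particles. An algorithm that returns some other point is covered at the price of one more evaluation. A random probability measure on the evaluated points with mean $\pi$ gives an exact sampler by resampling. Exact samplers and unbiased importance sampling approximations with normalized nonnegative weights are therefore the same thing.

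A \emph{$p$-coin} shows heads with probability $p$. We use the following known result.

\begin{lemma}[Linear factory; \citealp{huber2016}]\label{lem:factory}
For every $c\ge0$ there is a randomized procedure, not depending on $p$, with the following property. If $cp\le1/2$, it turns independent flips of a $p$-coin into one flip of a $cp$-coin, using at most $19c$ flips on average.
\end{lemma}

For $c>1$ this is Huber's bound $9.5c/\delta$, valid for $cp\le1-\delta$, with $\delta=1/2$. For $c\le1$ we flip the coin with probability $c$ and otherwise return tails. We call $c$ the \emph{multiplier}.

Our samplers take as input the law of a random variable $L$ on $\{1,2,\dots\}$, called the \emph{budget}, and a tolerance $\eps\ge0$. The main case is $\eps=0$.

\begin{assumption}\label{a:dom}
$\pi(B)\ge\E[q(B)^L]-\eps$ for every measurable $B\subseteq A$.
\end{assumption}

\subsection{Sampling with a fixed budget}\label{ss:fixed}

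Fix an integer $N\ge1$. A \emph{batch sum} is the total weight of $2N$ fresh proposals. For $a>0$, a flip of the \emph{scale coin} draws a batch sum $S$ and shows heads with probability $a/(a+S)$. The scale coin is thus an $a\kappa(a)$-coin, where
\[
\kappa(a):=\E\,\frac1{a+S}.
\]

\begin{algorithm}[Exact Importance Sampler, fixed budget]\label{alg:fixed}
Given $N$,
\begin{enumerate}
\item Draw a batch sum $a$, and keep it fixed.
\item Draw a fresh proposal $X$.
\item Apply the linear factory with multiplier $w(X)/(2a)$ to the scale coin. On heads, return $X$. On tails, go to step 2.
\end{enumerate}
\end{algorithm}

The algorithm is a rejection sampler whose envelope $2/\kappa(a)$ is unknown to the user. We show that this envelope is valid for every value of $a$. An unlucky first batch affects only the cost.

\begin{theorem}[Fixed budget]\label{thm:fixed}
If $\pi(B)\ge q(B)^N$ for all $B$, then Algorithm~\ref{alg:fixed} is exact and $\E T\le124N$.
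\end{theorem}

\subsection{Sampling with a general budget}\label{ss:general}

The hypothesis of Theorem~\ref{thm:fixed} forces $w/Z$ to be bounded. A random budget removes this restriction. Suppose that $\eps\le1/10$. For real $n\ge1$ define
\[
\ell(n):=\E(L\wedge n),\qquad \varphi(n):=\ell(n)/n,
\]
and put $\ell(\infty)=\E L$ and $\varphi(\infty)=0$. Both functions are continuous, $\ell$ is nondecreasing, $\varphi$ is nonincreasing, and $\varphi(1)=1$. Let $N$ be the smallest integer with $\Pr(L\le N)\ge1/2$. Batch sums and the scale coin are defined with this $N$. Let $\bar n:=\sup\{n:\varphi(n)\ge\eps\}$, so that $\bar n=\infty$ if $\eps=0$.

Set $n_0=1$. As long as $n_{k-1}<\bar n$, define \emph{level} $k$ to be the interval $[n_{k-1},n_k)$, where
\begin{equation}\label{eq:levels}
n_k:=\bar n\wedge\inf\big\{n\ge n_{k-1}:\ \varphi(n)\le\varphi(n_{k-1})/2\ \text{ and }\ \ell(n)\ge2\ell(n_{k-1})\big\}
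\end{equation}
and $\inf\emptyset=\infty$. This way of discretizing a concave function is standard in interpolation theory \citep{bk1991}. Write $\ell_k=\ell(n_k)$ and $\varphi_k=\varphi(n_k)$. Lemma~\ref{lem:levels} in the appendix shows that the levels partition $[1,\bar n)$, that each $\ell_k$ is finite, and that $\sum_{k\ge1}\varphi_{k-1}\le2$.

For $x\in A$, the \emph{waiting time} $\tau(x)$ is the index of the first point with weight at least $w(x)/2$ in a sequence of fresh proposals. At most $\tau(x)\wedge n_k$ evaluations are needed to decide whether $\tau(x)$ lies in level $k$.

\begin{definition}[Trial at level $k$]\label{def:trial}
Given $a>0$, draw a fresh proposal $X$. Consider the coin that flips the scale coin, independently generates a new waiting time $\tau(X)$, and shows heads if the scale coin shows heads and $n_{k-1}\le\tau(X)<n_k$. Apply the linear factory to this coin with multiplier $Nw(X)/(64a\ell_k)$. The trial \emph{accepts} $X$ if the result is heads.
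\end{definition}

\begin{algorithm}[Exact Importance Sampler, general budget]\label{alg:general}
Given the law of $L$ and $\eps\le1/10$,
\begin{enumerate}
\item Draw a batch sum $a$, and keep it fixed.
\item Choose level $k$ with probability $\varphi_{k-1}/2$. With the remaining probability, repeat this step.
\item Apply the linear factory with multiplier $2\ell_k/\varphi_{k-1}$ to the coin that runs a trial at level $k$ and shows heads if it accepts. On tails, go to step 2.
\item Run new trials at level $k$ until one accepts, and return the accepted point.
\end{enumerate}
If $a=0$, or if the run would exceed $K_0\bar n$ evaluations, where $K_0=2\cdot10^6$, stop and return the first proposal. For $\eps>1/10$, simply return one proposal.
\end{algorithm}

\begin{theorem}[General budget]\label{thm:general}
Under Assumption~\ref{a:dom}, Algorithm~\ref{alg:general} has bias at most $10\eps$, and
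\[
\E(T\wedge n)\le K\,\E(L\wedge n)\qquad\text{for all }n\ge1,
\]
where $K=8K_0$. In particular, the algorithm is exact if $\eps=0$.
\end{theorem}

Both algorithms see the proposals only through their weights, and neither changes if $w$ is multiplied by a constant.

\section{Examples}\label{s:examples}

We describe four uses of the samplers. Section~\ref{ss:exres} states the results for the last three.

\subsection{Interacting particles and initialization of MIIS}

A point of $A$ may be a whole particle system. Let $m$ be an unnormalized density, and let $x_{1:n}$ have any joint law whose marginal densities $q_i$ are positive where $m$ is. Take $w(x_{1:n})=n^{-1}\sum_i m(x_i)/q_i(x_i)$. If we draw the system from the target of $w$ and select $x_i$ with probability proportional to $m(x_i)/q_i(x_i)$, the selected particle has density proportional to $m$. Any reduction in the dispersion of $w$ from antithetic or stratified sampling can thus be passed on to the budget.

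If the MIIS chain starts from such a draw and an independent uniform index, it is stationary from its first iteration. The estimators in Section~5 of \citet{msk2015}, with fixed control variate coefficients, are then unbiased without a burn-in.

\subsection{Rejection sampling with a loose envelope}\label{ss:loose}

Suppose that $w\le1$ and $\pi\le Cq$, with $C\ge2$ known. Defensive mixtures \citep{hesterberg1995} provide envelopes of this kind for discrete data, but $Z$ is then proportional to the marginal likelihood and is typically exponentially small in the number of observations. We add a constant to the weights so that Theorem~\ref{thm:fixed} applies, and remove it by rejection.

\begin{algorithm}[Loose envelope]\label{alg:loose}
For $j=0,1,2,\dots$,
\begin{enumerate}
\item Set $a_j=2^{-2^j}/C$. Generate $X$ by Algorithm~\ref{alg:fixed} for the weight function $w+a_j$, with $N=\lceil2^{j+1}C\rceil$.
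\item With probability $w(X)/(w(X)+a_j)$, return $X$ and stop.
\end{enumerate}
\end{algorithm}

\subsection{Tempering a log-concave density}\label{ss:temper}

Let $U:\mathbb R^d\to\mathbb R$ be convex with $e^{-U}$ integrable. A usual annealing step moves from $q\propto e^{-U}$ to $\pi\propto e^{-(1+1/d)U}$, so that $w=e^{-U/d}$. An envelope amounts to a certified lower bound on $U$. Algorithm~\ref{alg:fixed} makes the step exactly without such a bound.

\subsection{Random walk importance sampler}\label{ss:rw}

With Gaussian increments, the random walk MIIS approximates a conditional target with $q=\mathrm N(\xi,\sigma^2I_d)$ and $w=m$. Suppose that $\log m$ is Lipschitz with constant $b/\sigma$. The weights may be unbounded. Algorithm~\ref{alg:general} draws from this target exactly, using only values of $m$, with a bound on its cost that does not involve $d$.

\section{Theory}\label{s:theory}

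This section shows that Assumption~\ref{a:dom} is necessary and derives the characterization. From now on $q$ has no atoms.

\begin{definition}[Monotone class]
A nonempty set $\W$ of weight functions is \emph{monotone} if $w'\in\W$ whenever there is a $w\in\W$ such that $q\big(f(w'/Z')\big)\le q\big(f(w/Z)\big)$ for all convex $f:[0,\infty)\to[0,\infty]$. Here $Z'=q(w')$.
\end{definition}

A monotone class limits the dispersion of the normalized weights and says nothing else. Any combination of upper bounds on $f$-divergences between $\pi$ and $q$, and of upper or lower bounds on $\dd\pi/\dd q$, defines one. A monotone class carries no information on the scale of $w$ or on where $w$ is large. By Jensen's inequality it contains $w\equiv1$. We write $T_0$ for the cost of a sampler at $w\equiv1$. Samplers may depend on $q$ and $\W$.

\subsection{Necessity of the assumption}

\begin{theorem}[Lower bound]\label{thm:lower}
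Let $\W$ be monotone.
\begin{enumerate}
\item[(i)] If a sampler has bias at most $\eps$ for every $w\in\W$, then every $w\in\W$ satisfies Assumption~\ref{a:dom} with $L=T_0$.
\item[(ii)] Suppose that, for every $w\in\W$, an algorithm receives $j\ge0$ independent draws from $\pi$ and returns $r>j$ independent draws from $\pi$, chosen among its inputs and the points it evaluates. Then $\pi(B)^{r-j}\ge\E[q(B)^{T_0}]$ for all $w\in\W$ and all $B$ with $0<q(B)<1$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:lower}(i) determine the trade-off between cost and bias. For an integer $N$, put
\[
\eps(N):=\sup_{w\in\W}\sup_B\big\{q(B)^N-\pi(B)\big\}.
\]
By Jensen's inequality, every sampler with expected cost at most $N$ on $\W$ has worst-case bias at least $\eps(N)$. Algorithm~\ref{alg:general} with $L=N$ has expected cost at most $KN$ and bias at most $10\eps(N)$.

\subsection{Existence and optimal cost}

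For $n>0$ define
\[
R(n):=n\wedge\sup_{w\in\W}\ \sup_{B:\,q(B)>0}\ \frac{\log(1/\pi(B))}{1/n+\log(1/q(B))},
\qquad
N^*:=\sup_{w\in\W}\ \sup_{B:\,0<q(B)<1}\frac{\log\pi(B)}{\log q(B)}.
\]

\begin{theorem}[Characterization]\label{thm:main}
Let $\W$ be monotone.
\begin{enumerate}
\item[(i)] The following are equivalent.
\begin{enumerate}
\item[(a)] Some sampler is exact for every $w\in\W$.
\item[(b)] $R(n)/n\to0$ as $n\to\infty$.
\item[(c)] The family $\{w/Z:w\in\W\}$ is uniformly integrable under $q$, and $\sup_{w\in\W}q\big((Z/w)^\delta\big)<\infty$ for some $\delta>0$.
\end{enumerate}
\item[(ii)] Every sampler that is exact on $\W$ has $\E(T_0\wedge n)\ge R(n)/2$ for all $n\ge1$. If (b) holds, there is a budget for which Algorithm~\ref{alg:general} is exact on $\W$ and $\E(T\wedge n)\le9K\,R(n)$ for all $n\ge1$ and all $w\in\W$.
\item[(iii)] Every sampler that is exact on $\W$ has $\E T_0\ge N^*$. If $N^*<\infty$, then Algorithm~\ref{alg:fixed} with $N=\lceil N^*\rceil$ is exact on $\W$ and $\E T\le124\lceil N^*\rceil$ for all $w\in\W$.
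\end{enumerate}
\end{theorem}

The lower bounds hold at $\pi=q$, so an exact sampler cannot profit from an easy target. The cost also cannot be shared between draws. By Theorem~\ref{thm:lower}(ii) and Jensen's inequality, $r$ independent exact draws cost at least $rN^*$ on average. The MIIS chain, whose draws are dependent, pays for exactness only once.

\subsection{Results for standard classes and for the examples}\label{ss:exres}

We begin with the condition under which \citet{msk2015} prove uniform ergodicity for simple importance sampling.

\begin{corollary}[Bounded weights]\label{cor:bounded}
\leavevmode
\begin{enumerate}
\item[(i)] For $C>1$, no sampler is exact on the class $\{\pi\le Cq\}$. Even when given a draw from $\pi$, no algorithm can produce a second, independent one for all targets in this class. The least worst-case bias at expected cost at most $N\in\mathbb N$ is exactly $(1-1/C)^N$.
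\item[(ii)] For $C\ge2$ and $0<c\le1/2$, the class $\{cq\le\pi\le Cq\}$ has
\[
(C-1)\log(1/c)\le N^*\le3C\log(1/c).
\]
\end{enumerate}
\end{corollary}

A class defined by a positive bound on $\chi^2(\pi\|q)$ or $\mathrm{KL}(\pi\|q)$ contains $\{\pi\le Cq\}$ for some $C>1$, so it has no exact sampler either.

\begin{corollary}[Loose envelope]\label{cor:loose}
Let $C\ge2$. Algorithm~\ref{alg:loose} is exact whenever $w\le1$ and $\pi\le Cq$, and
\[
\E T\le K'\,C\log\Big(2+\frac1{CZ}\Big)
\]
for a universal $K'$. For every $Z\le1/C$, any sampler that is exact for all such $w$ has $\E T\ge\frac16\,C\log(2+1/(CZ))$ at $w\equiv Z$.
\end{corollary}

\begin{corollary}[Tempering]\label{cor:temper}
In Section~\ref{ss:temper}, Algorithm~\ref{alg:fixed} with $N=11$ is exact for every $U$ and every $d$.
\end{corollary}

\begin{corollary}[Moment bounds]\label{cor:moments}
Let $p>1$, $\delta>0$ and $D>1$, and let $\W$ consist of the $w$ with $q((w/Z)^p)\le D$ and $q((Z/w)^\delta)\le D$. There is an exact sampler with $\Pr(T>n)\le K''n^{-(1-1/p)}$ on $\W$, where $K''$ depends only on $p$, $\delta$ and $D$. Every exact sampler has $\E T_0^{1-1/p}=\infty$. The weight functions of Section~\ref{ss:rw} belong to $\W$ for every $p\ge2$, with $\delta=1$ and $D=e^{p^2b^2/2}$.
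\end{corollary}

For $p=2$, resampling from $n$ particles has bias $O(1/n)$ \citep{apss2017}. One might therefore expect an exact sampler with $\Pr(T>n)=O(1/n)$. Corollary~\ref{cor:moments} shows that the best exponent is $1/2$.

\appendix
\section{Proofs}

We use Wald's identity in the following form. Suppose that a procedure makes independent calls to a subroutine, and decides on each call before seeing its outcome. Then its mean cost is the mean number of calls times the mean cost of one call.

\subsection{Preliminary lemmas}

Assumption~\ref{a:dom} is in force in this subsection. Let $G(u)=\E u^L$, which is convex on $[0,1]$. For measurable $f:A\to[0,1]$, Jensen's inequality gives
\begin{equation}\label{eq:low}
\pi(f)=\int_0^1\pi(f>t)\,\dd t\ge\int_0^1G\big(q(f>t)\big)\,\dd t-\eps\ge G\big(q(f)\big)-\eps .
\end{equation}
Apply this to $1-f$ and use $1-(1-v)^L\le1\wedge Lv$. For finite $n\in[1,\bar n]$ we get
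\begin{equation}\label{eq:up}
q(f)\le1/n\quad\Longrightarrow\quad\pi(f)\le\varphi(n)+\eps\le2\varphi(n).
\end{equation}
The definition of $N$ gives $\Pr(L\le N)\ge1/2$ and $\Pr(L\ge N)>1/2$. Hence
\begin{equation}\label{eq:median}
G(u)\ge u^N/2,\qquad\ell(n)>(N\wedge n)/2 .
\end{equation}

\begin{lemma}[Batch sums]\label{lem:scale}
Let $S$ be a batch sum and $s_0=4\eps^2NZ$. Then $\E[NZ/(S+s_0)]\le8$. If $L=N$ and $\eps=0$, then $\E[NZ/S]\le1$.
\end{lemma}

\begin{proof}
Let $\rho(t)=q(e^{-tw})$. By Tonelli's theorem,
\[
\E\frac1{S+s_0}=\int_0^\infty e^{-ts_0}\rho(t)^{2N}\,\dd t .
\]
By \eqref{eq:low}, $-\rho'(t)=Z\pi(e^{-tw})\ge Z\{G(\rho(t))-\eps\}$. Also $\int_0^\infty\rho^N(-\rho')\,\dd t\le1/(N+1)$.

If $L=N$ and $\eps=0$, then $\rho^{2N}\le\rho^N(-\rho')/Z$, which proves the second claim. In general, \eqref{eq:median} shows that $-\rho'\ge Z\rho^N/4$ wherever $\rho^N\ge4\eps$. Therefore
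\[
\rho^{2N}\le\frac4Z\,\rho^N(-\rho')+16\eps^2\qquad\text{for all }t>0 .
\]
The first term contributes at most $4/(NZ)$ to the integral. The second contributes $16\eps^2/s_0=4/(NZ)$ if $\eps>0$, and nothing if $\eps=0$.
\end{proof}

\begin{lemma}[Waiting times]\label{lem:wait}
For $1\le n\le\bar n$,
\begin{enumerate}
\item[(i)] $\int\Pr(\tau(x)\ge n)\,\pi(\dd x)\le2\varphi(n)$;
\item[(ii)] $w(x)\Pr(\tau(x)<n)\le4Z\ell(n)$ for every $x$;
\item[(iii)] $\int\E(\tau(x)\wedge n)\,\pi(\dd x)\le6\ell(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $n=\infty$ follows from finite $n$ by monotone limits. Let $B_x=\{w\ge w(x)/2\}$ and $v(x)=q(B_x)$. Then $\tau(x)$ is geometric with success probability $v(x)$.

Part (i). Let $X\sim q$. If $\tau(X)\ge n$, then $w(X)$ is the strict maximum of $\lceil n\rceil$ independent and identically distributed weights. This has probability at most $1/n$. Apply \eqref{eq:up} to $f(x)=\Pr(\tau(x)\ge n)$.

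Part (ii). We may assume $v(x)>0$. Let $f$ be the indicator of $B_x$ multiplied by $1\wedge(nv(x))^{-1}$, so that $q(f)=v(x)\wedge n^{-1}$. A union bound gives $\Pr(\tau(x)<n)\le nq(f)$. Moreover $w(x)q(f)\le2Z\pi(f)\le4Z\varphi(n)$ by \eqref{eq:up}.

Part (iii). Let $F=\{w>2Z\ell(n)\}$. If $q(F)>1/n$, then $f=1_F/(nq(F))$ has $q(f)=1/n$ and $\pi(f)>2\varphi(n)$, contrary to \eqref{eq:up}. Hence $q(F)\le1/n$ and $\pi(F)\le2\varphi(n)$. So $F$ contributes at most $2\ell(n)$ to the integral.

Split the rest of $\{w>0\}$ into the sets $F_i=\{2^{-i}Z\ell(n)<w\le2^{1-i}Z\ell(n)\}$, $i\ge0$. For $x\in F_i$ we have $F_i\subseteq B_x$, so $\E\tau(x)\le1/q(F_i)$. Since $\pi(F_i)\le2^{1-i}\ell(n)q(F_i)$, the set $F_i$ contributes at most $2^{1-i}\ell(n)$. These contributions sum to at most $4\ell(n)$.
\end{proof}

\begin{lemma}[Levels]\label{lem:levels}
Let $\eps\le1/10$. The levels partition $[1,\bar n)$, $\sum_{k\ge1}\varphi_{k-1}\le2$, and $N/2\le\ell_k<\infty$ for every level $k$. Moreover $\bar n>N$, and for every finite $n\ge1$,
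\begin{equation}\label{eq:sumlevels}
\sum_{k\ge1}\min(n\varphi_{k-1},\ell_k)\le7\ell(n\wedge\bar n).
\end{equation}
\end{lemma}

\begin{proof}
If $n_k<\bar n$, continuity gives $\varphi_k\le\varphi_{k-1}/2$ and $\ell_k\ge2\ell_{k-1}$, and so $n_k\ge4n_{k-1}$. This proves the first two claims. For every level,
\begin{equation}\label{eq:dich}
\varphi_k\ge\varphi_{k-1}/2\qquad\text{or}\qquad\ell_k\le2\ell_{k-1},
\end{equation}
since otherwise some $n<n_k$ would satisfy both conditions in \eqref{eq:levels}. If $n_k=\infty$ the first alternative fails, so $\ell_k$ is finite. Next, $\varphi(\bar n)=\eps$ implies $\varphi_1\le1/2$, while $\varphi(N)>1/2$ by \eqref{eq:median}. Thus $\bar n\ge n_1>N$ and $\ell_k\ge\ell(N)\ge N/2$.

We split the sum in \eqref{eq:sumlevels} into three groups. For the levels with $n_k\le n$, the $\ell_k$ are at most $\ell(n\wedge\bar n)$ and at least double at each step except possibly the last. They sum to at most $3\ell(n\wedge\bar n)$. If $n\ge\bar n$ there are no other levels, so let $n<\bar n$. For the levels with $n_{k-1}\ge n$, the terms $n\varphi_{k-1}$ sum to at most $2n\varphi(n)=2\ell(n)$. At most one level has $n_{k-1}<n<n_k$. By \eqref{eq:dich}, it satisfies $n\varphi_{k-1}\le2n\varphi(n)$ or $\ell_k\le2\ell(n)$, so it contributes at most $2\ell(n)$.
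\end{proof}

\subsection{Exact Importance Samplers}

In both proofs, $a$ is the first batch sum and $\zeta:=NZ/a$. We have $\E(1/\zeta)=2$. By Jensen's inequality,
\begin{equation}\label{eq:kappalow}
NZ\kappa(a)\ge\frac{NZ}{a+2NZ}=\frac1{2+1/\zeta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Taking complements gives $\pi(B)\le1-(1-q(B))^N\le Nq(B)$, so $w\le NZ$ almost everywhere. By Lemma~\ref{lem:scale}, $a>0$ almost surely, $\E\zeta\le1$, and $\kappa(a)\le\E(1/S)\le1/(NZ)$ for every $a$. Thus $w(X)\kappa(a)/2\le1/2$, and Lemma~\ref{lem:factory} applies in step 3.

Given $a$, the passes through steps 2 and 3 are independent. Each returns a point of $\dd x$ with probability $\frac12Z\kappa(a)\pi(\dd x)$, so the output has law $\pi$. By \eqref{eq:kappalow}, the mean number of passes is at most $2N(2+1/\zeta)$. The mean cost of a pass is at most $1+19\cdot\frac Z{2a}\cdot2N=1+19\zeta$. Hence
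\[
\E T\le2N+2N\,\E\big(21+38\zeta+1/\zeta\big)\le124N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The claim is trivial for $\eps>1/10$, so let $\eps\le1/10$.

\emph{The first batch.} Let $\mathcal G=\{a>s_0\}$. Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:good}
\Pr(\mathcal G^c)\le64\eps^2,\qquad\E[\zeta;\mathcal G]\le16 .
\end{equation}
For the first bound use Markov's inequality if $\eps>0$, and the finiteness of $\E(1/a)$ if $\eps=0$. For the second use $1/a\le2/(a+s_0)$ on $\mathcal G$. The lemma also shows that $\gamma:=NZ\kappa(a)/8\le1$ on $\mathcal G$. We now fix $a>s_0$ and study the algorithm without the limit on the number of evaluations. Let $T'$ be its cost.

\emph{The law of the output.} Put $\chi_k(x)=\Pr(n_{k-1}\le\tau(x)<n_k)$. Given $X=x$, the coin in Definition~\ref{def:trial} has probability $a\kappa(a)\chi_k(x)$. Its product with the multiplier is
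\[
\frac{\gamma\,w(x)\chi_k(x)}{8Z\ell_k}\le\frac12,
\]
by Lemma~\ref{lem:wait}(ii). So the factory is valid, and a trial accepts a point of $\dd x$ with probability $\gamma\chi_k(x)\pi(\dd x)/(8\ell_k)$. Its total acceptance probability is $\alpha_k=\gamma\pi(\chi_k)/(8\ell_k)$. With $M_k=2\ell_k/\varphi_{k-1}$, Lemma~\ref{lem:wait}(i) gives
\[
M_k\alpha_k=\frac{\gamma\pi(\chi_k)}{4\varphi_{k-1}}\le\frac12 ,
\]
so the factory in step 3 is valid too.

Call one execution of step 2, together with the steps 3 and 4 that may follow it, an \emph{attempt}. Attempts are independent given $a$. Each returns a point of $\dd x$ with probability
\[
\sum_k\frac{\varphi_{k-1}}2\,M_k\,\frac{\gamma\chi_k(x)}{8\ell_k}\,\pi(\dd x)=\frac\gamma8\,\chi(x)\pi(\dd x),
\qquad\chi(x):=\Pr(\tau(x)<\bar n).
\]
Lemma~\ref{lem:wait}(i) at $n=\bar n$ gives $\pi(\chi)\ge1-2\eps$. The output law $\chi(x)\pi(\dd x)/\pi(\chi)$ is therefore within $2\eps$ of $\pi$ in total variation. By \eqref{eq:kappalow}, the mean number of attempts is at most $10/\gamma\le80(2+1/\zeta)$.

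\emph{The cost.} By Lemmas~\ref{lem:factory}, \ref{lem:wait}(iii) and~\ref{lem:levels}, the mean cost of a trial at level $k$ is at most
\[
1+19\int\frac{Nw(x)}{64a\ell_k}\big\{2N+\E(\tau(x)\wedge n_k)\big\}\,q(\dd x)
\le1+\frac{19\zeta}{64\ell_k}(4\ell_k+6\ell_k)\le1+3\zeta .
\]
Step 3 uses at most $19M_k$ trials on average. Step 4 is reached with probability $M_k\alpha_k$ and then uses $1/\alpha_k$ trials on average. An attempt at level $k$ thus has mean cost at most $20M_k(1+3\zeta)$. By \eqref{eq:sumlevels}, the cost of an attempt, truncated at $n$, has mean at most
\[
\sum_k\frac{\varphi_{k-1}}2\min\{n,\,20M_k(1+3\zeta)\}\le140(1+3\zeta)\,\ell(n\wedge\bar n).
\]
For the first batch, \eqref{eq:median} and $\bar n>N$ give $2N\wedge n\le4\ell(n\wedge\bar n)$. Truncation is subadditive, so Wald's identity and \eqref{eq:good} yield
\begin{equation}\label{eq:costgood}
\E[T'\wedge n;\mathcal G]\le\Big(4+11200\,\E\big[5+6\zeta+1/\zeta;\mathcal G\big]\Big)\ell(n\wedge\bar n)\le K_0\,\ell(n\wedge\bar n).
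\end{equation}
If $\eps=0$, then $\Pr(\mathcal G)=1$ and $\bar n=\infty$, and the proof is complete.

\emph{The limit on evaluations.} Let $\eps>0$. Letting $n\to\infty$ in \eqref{eq:costgood} and using Markov's inequality gives $\Pr(\mathcal G,\,T'>K_0\bar n)\le\varphi(\bar n)=\eps$. The bias is therefore at most $2\eps+\eps+64\eps^2\le10\eps$.

On $\mathcal G^c$ a factory may be called with $cp>1/2$. It still either stops or asks for another flip, almost surely, because every finite sequence of flips has positive probability for an admissible $p$. Every flip costs at least one evaluation, so the limit ensures termination. Finally, $\eps\le\varphi(n\wedge\bar n)$ gives
\[
\E[T\wedge n;\mathcal G^c]\le64\eps^2K_0(n\wedge\bar n)\le6.4K_0\,\ell(n).
\]
Adding this to \eqref{eq:costgood} proves the bound on the cost.
\end{proof}

\subsection{The lower bound}

\begin{lemma}[Random sets]\label{lem:sets}
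Let $q$ be atomless and $0<u<1$. For every random finite set $F\subseteq A$,
\[
\sup_{B:\,q(B)=u}\Pr(F\subseteq B)\ge\E u^{|F|}.
\]
\end{lemma}

\begin{proof}
Since $q$ is atomless, there is a measurable $V:A\to[0,1)$ that is uniform under $q$. For $J\ge1$, let $\xi_0,\dots,\xi_{J-1}$ be independent and uniform on $[0,1)$, independently of $F$. Let $B_J$ be the set of $x$ for which the fractional part of $JV(x)+\xi_{\lfloor JV(x)\rfloor}$ is less than $u$. Every realization has $q(B_J)=u$. Given $F$, the distinct values of $V$ on $F$ lie in distinct intervals $[i/J,(i+1)/J)$ once $J$ is large. For such $J$ we have $\Pr(F\subseteq B_J\mid F)=u^{|V(F)|}\ge u^{|F|}$. The claim follows from Fatou's lemma and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $w\in\W$ and a set $B_0$, and put $u=q(B_0)$ and $\lambda=\pi(B_0)$. Part (i) is trivial for $u\in\{0,1\}$, so let $0<u<1$. We may assume $\lambda>0$. Otherwise replace $w$ by $w+\eta$, which lies in $\W$ by Jensen's inequality, and let $\eta\downarrow0$.

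For any $B$ with $q(B)=u$, let $w_B$ equal $1$ on $B$ and $u(1-\lambda)/\{\lambda(1-u)\}$ elsewhere. After normalization, $w_B$ has the same law under $q$ as the conditional expectation of $w/Z$ given $1_{B_0}$. So $w_B\in\W$ by Jensen's inequality. Its target gives mass $\lambda$ to $B$.

Part (i). Let $F$ be the set of points evaluated in a run on $w\equiv1$. Run the sampler on $w_B$ with the same random numbers. If $F\subseteq B$, the two runs see the same weights and coincide, so the output lies in $B$. Hence $\Pr(F\subseteq B)\le\lambda+\eps$ for every such $B$. Since $|F|\le T_0$, Lemma~\ref{lem:sets} gives $\E u^{T_0}\le\lambda+\eps$.

Part (ii). Let $F$ also contain the $j$ inputs, so that $|F|\le j+T_0$. On $B^j$, the law of the inputs under $w_B$ has density $(\lambda/u)^j$ with respect to their law under $w\equiv1$. Under $w_B$, all outputs lie in $B$ with probability $\lambda^r$. The same comparison of runs gives $\lambda^r\ge(\lambda/u)^j\Pr(F\subseteq B)$. Lemma~\ref{lem:sets} now gives $\lambda^r\ge\lambda^j\,\E u^{T_0}$.
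\end{proof}

\subsection{The characterization}

For a weight function $w$ and a set $B$ with $q(B)>0$, we write from now on
\[
s=\log(1/q(B)),\qquad h=\log(1/\pi(B)).
\]
Note that $q(B^c)\le s$ and $\pi(B^c)\le h$, and that $h\le2\pi(B^c)$ if $\pi(B^c)\le1/2$. If $q((Z/w)^\delta)\le D$, H\"older's inequality gives $q(B)^{1+\delta}\le D\,\pi(B)^\delta$, that is,
\begin{equation}\label{eq:holder}
h\le\delta^{-1}\log D+(1+\delta^{-1})s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H(n)=\sup h/(1+ns)$, the supremum being over $w\in\W$ and $B$. Then $R(n)/n=1\wedge H(n)$.

\emph{Lower bounds.} For an exact sampler, Theorem~\ref{thm:lower}(i) says that $\E e^{-sT_0}\le e^{-h}$. Jensen's inequality gives $s\,\E T_0\ge h$, and so $\E T_0\ge N^*$. It also gives
\[
\E e^{-T_0/n}\le\big(\E e^{-(s+1/n)T_0}\big)^{1/(1+ns)}\le e^{-h/(1+ns)} .
\]
Since $(1\wedge t)/2\le1-e^{-t}\le1\wedge t$ for $t\ge0$, we obtain
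\[
\E(T_0\wedge n)\ge n\big(1-\E e^{-T_0/n}\big)\ge n\big(1-e^{-H(n)}\big)\ge R(n)/2 .
\]
As $T_0$ is finite, $\E(T_0\wedge n)/n\to0$. Thus (a) implies (b).

\emph{Upper bounds.} The upper bound in (iii) is Theorem~\ref{thm:fixed}, because $\pi(B)\ge q(B)^{N^*}$.

Now assume (b). Let $\widetilde R$ be the least concave majorant of $R$ on $[0,\infty)$, with $R(0)=0$. The function $R$ is nondecreasing and $R(n)/n$ is nonincreasing, so $R(t)\le R(n)(1+t/n)$ for all $t$. Hence $R(n)\le\widetilde R(n)\le n\wedge2R(n)$. The right derivative of $\widetilde R$ is therefore nonincreasing, takes values in $[0,1]$ and tends to zero. It is the survival function of a finite random variable $Y\ge0$, and $\widetilde R(n)=\E(Y\wedge n)$.

We claim that $\E e^{-sY}\le e^{-h/4}$ for all $w\in\W$ and $B$. By (b), $h$ is finite. If $s=0$ then $h=0$, so let $s>0$. If $h\le2$, take $n=1/s$. Then $R(n)\ge nh/2$, and
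\[
1-\E e^{-sY}\ge\frac{\E(Y\wedge n)}{2n}\ge\frac h4 .
\]
If $h>2$, take $n=(h-1)/s$. Then $R(n)=n$, so $Y\ge n$ almost surely and $\E e^{-sY}\le e^{1-h}\le e^{-h/4}$. This proves the claim.

Let $L=1+\lfloor Y_1+\dots+Y_4\rfloor$, with $Y_i$ independent copies of $Y$. Then $\E[q(B)^L]\le e^{-h}=\pi(B)$, so Assumption~\ref{a:dom} holds on $\W$ with $\eps=0$. Taking $w\equiv1$ and $q(B)\to0$ shows that $R(n)\ge1$ for $n\ge1$. Hence $\E(L\wedge n)\le1+4\widetilde R(n)\le9R(n)$. Theorem~\ref{thm:general} now gives (a) and the upper bound in (ii).

\emph{Equivalence of (b) and (c).} Condition (b) says that $H(n)\to0$. Since $q(w/Z)=1$, uniform integrability says that $\pi(B^c)\to0$ as $q(B^c)\to0$, uniformly over $\W$.

Assume (b). If $s\le1/n$, then $\pi(B^c)\le h\le2H(n)$, which gives uniform integrability. Choose $n$ with $H(n)\le1$, so that $\pi(B)\ge q(B)^n/e$ for all $B$. The set $B=\{w\le tZ\}$ has $\pi(B)\le t$, so $q(w\le tZ)\le(et)^{1/n}$ for all $t>0$. This bounds $q((Z/w)^\delta)$ uniformly for any $\delta<1/n$.

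Assume (c), and let $\eta>0$. By uniform integrability there is an $s_1>0$ such that $h\le\eta$ whenever $s\le s_1$. By \eqref{eq:holder}, $h/s$ is uniformly bounded for $s>s_1$. So $\limsup_nH(n)\le\eta$.
\end{proof}

\subsection{Proofs of the corollaries}

We repeatedly use the following consequence of $\pi(B^c)\le Cq(B^c)\le Cs$:
\begin{equation}\label{eq:smalls}
\pi\le Cq\ \text{ and }\ s\le1/(2C)\quad\Longrightarrow\quad h\le2Cs .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Part (i). Take $q(B)=1-1/C$ and $w=1_{B^c}$. Then $\pi\le Cq$ and $\pi(B)=0$. By Theorem~\ref{thm:lower}(i), the worst-case bias is at least $\E(1-1/C)^{T_0}$. This is positive, and it is at least $(1-1/C)^N$ if $\E T_0\le N$. Theorem~\ref{thm:lower}(ii) with $j=1$ and $r=2$ rules out a second independent draw.

For the matching upper bound, start the independence Metropolis sampler from $q$ and run it for $N-1$ steps. Both the initial law and the transition kernel dominate $\pi/C$ \citep{mt1996}. So the law of the final state dominates $\{1-(1-1/C)^N\}\pi$.

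Part (ii). Let $w/Z$ equal $c$ on $B$ and $C$ elsewhere, so that $q(B^c)=(1-c)/(C-c)\le1/C$. Then $s\le1/(C-1)$ and $h\ge\log(1/c)$, which gives the lower bound. For any member of the class, $h\le s+\log(1/c)$. Together with \eqref{eq:smalls}, this gives $h/s\le\max\{2C,\,1+2C\log(1/c)\}\le3C\log(1/c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loose}]
Let $\pi_j$ be the target of $w+a_j$. It is a mixture of $\pi$ and $q$, so $\pi_j\le Cq$. Since $a_j\le w+a_j\le1+a_j$,
\[
\frac1{\pi_j(B)}\le1+\frac{(1+a_j)q(B^c)}{a_jq(B)}=\frac{1+q(B^c)/a_j}{q(B)} .
\]
Thus $h\le s+\log(1+s/a_j)$ for this target. For $s>1/(2C)$ it follows that
\[
h/s\le1+2C\log\big(1+2^{2^j}/2\big)\le1+2^{j+1}C\log2\le2^{j+1}C .
\]
For smaller $s$ the same bound follows from \eqref{eq:smalls}. So Theorem~\ref{thm:fixed} applies at every stage $j$, and a point returned at stage $j$ has law $\pi$.

Put $y=1/(CZ)$. Stage $j$ fails with probability $a_j/(Z+a_j)\le y2^{-2^j}$. Let $j_0$ be the least $j$ with $2^j\ge2\log_2(2+y)$, so that $2^{j_0}\le4\log_2(2+y)$. For $j\ge j_0$ the failure probability is at most $y/(2+y)^2\le1/8$. Therefore
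\[
\E T\le124\sum_{j\ge0}\lceil2^{j+1}C\rceil\min(1,8^{j_0-j})\le K'C\log(2+y).
\]

For the lower bound let $u=1-1/C$. For $q(B)=u$, let $w_B$ equal $Z$ on $B$ and $1$ elsewhere. It satisfies both constraints, and its target gives mass $u/(u+y)$ to $B$. Compare the runs on $w\equiv Z$ and on $w_B$ as in the proof of Theorem~\ref{thm:lower}(i). Lemma~\ref{lem:sets} gives $\E u^T\le u/(u+y)$ at $w\equiv Z$. Since $y\ge1$ and $u\ge1/2$, Jensen's inequality yields
\[
\E T\ge\frac{\log(u+y)}{\log(1/u)}\ge(C-1)\log(1/2+y)\ge\frac C6\log(2+y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:temper}]
The function $U$ attains its minimum, and for the analysis we may assume that $\min U=U(0)=0$. Let $I(\beta)=\int e^{-\beta U(x)}\dd x$. By convexity, $\beta^dI(\beta)=\int e^{-\beta U(x/\beta)}\dd x$ is nondecreasing in $\beta$. Hence
\[
1\ge Z=\frac{I(1+1/d)}{I(1)}\ge\Big(1+\frac1d\Big)^{-d}\ge\frac1e,\qquad
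q(w^{-1/2})=\frac{I(1-1/(2d))}{I(1)}\le\Big(1-\frac1{2d}\Big)^{-d}\le2 .
\]
So $\pi\le eq$, and \eqref{eq:holder} gives $h\le2\log2+3s$. With \eqref{eq:smalls} we get $h/s\le\max(2e,\,3+4e\log2)<11$, and Theorem~\ref{thm:fixed} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
We show that $R(n)$ has order $n^{1/p}$. H\"older's inequality gives $\pi(B^c)\le D^{1/p}s^{1-1/p}$. If the right side is at most $1/2$, then $h\le2D^{1/p}s^{1-1/p}$, and so $h/(1/n+s)\le2D^{1/p}n^{1/p}$. For larger $s$, the ratio $h/s$ is bounded by \eqref{eq:holder}. Thus $R(n)=O(n^{1/p})$. The tail bound follows from Theorem~\ref{thm:main}(ii) and $\Pr(T>n)\le\E(T\wedge n)/n$.

Conversely, choose $\theta\in(0,1)$ with $1+\theta^p\le D$ and $(1-\theta)^{-\delta}\le D$. For large $n$, take $q(B^c)=1/n$, and let $w/Z$ equal $\theta n^{1/p}$ on $B^c$ and be constant on $B$. This constant lies in $[1-\theta,1]$, so $w\in\W$. Here $s\le2/n$ and $h\ge\theta n^{1/p-1}$, so $R(n)\ge\theta n^{1/p}/3$. If $\E T_0^{1-1/p}$ were finite, then $(T_0\wedge n)/n^{1/p}\le T_0^{1-1/p}$ and dominated convergence would give $\E(T_0\wedge n)=o(n^{1/p})$. This contradicts Theorem~\ref{thm:main}(ii).

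For Section~\ref{ss:rw}, rescale $w$ so that $q(\log w)=0$. Gaussian concentration \citep[Theorem~5.5]{blm2013} gives $q(w^t)\le e^{t^2b^2/2}$ for all real $t$, and Jensen's inequality gives $Z\ge1$. Hence $q((w/Z)^p)\le e^{p^2b^2/2}$ and $q(Z/w)\le e^{b^2}$.
\end{proof}

\end{document}
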